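# Learning-Augmented Weighted Paging with Optimal Dependence on the Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study weighted paging when every request comes with a prediction, possibly wrong, of the next request to the same page. For cache size $k$, $\ell$ distinct weights and prediction error $\epsilon$, Bansal, Coester, Kumar, Purohit and Vee gave a randomized algorithm with competitive ratio $O(\min\{\log\ell+\ell\epsilon/\mathrm{OPT},\log k\})$.

We give an algorithm with ratio $\ln N+\ln\ln N+5$, where $N=\max\{3,\min\{k,\ell(1+\epsilon/\mathrm{OPT})\}\}$. The dependence on the error thus drops from linear to logarithmic. The leading term, including its constant, is optimal for every $\ell\ge2$, and the whole bound is optimal up to an additive constant when $\ell\ge 6\ln\ln N$. In particular, for perfect predictions and $\ell\le k$, the optimal ratio is $\ln\ell+\ln\ln\ell\pm O(1)$.

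The algorithm uses the predictions only to decide which pages may be evicted. It chooses among those pages by minimizing a randomly perturbed work function.

## 1 Introduction

In paging, requests to pages arrive online, and each requested page must be placed in a cache with $k$ slots. The objective is to fetch as few pages as possible. The optimal competitive ratio is $k$ for deterministic algorithms [20] and the harmonic number $H_k$ for randomized ones [1, 10]. Offline, it is optimal to evict the page whose next request comes last, as Belady showed [5].

In *weighted* paging, fetching page $p$ costs $w_p>0$. The deterministic ratio is still $k$ (see [22]). Bansal, Buchbinder and Naor [3] obtained a randomized ratio of $O(\log k)$ by rounding a fractional primal-dual algorithm.

**Learning-augmented setting.** Lykouris and Vassilvitskii [17] proposed giving the online algorithm a prediction of the information that Belady's rule needs. With weights, this information does not suffice even when it is exact: $\ell\le k$ distinct weights force a randomized ratio of $\Omega(\log\ell)$ [2, 11]. Bansal, Coester, Kumar, Purohit and Vee [4] matched this bound up to a constant factor. For predictions with error $\epsilon$ they proved the ratio

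$$O\big(\min\{\log\ell+\ell\epsilon/\mathrm{OPT},\ \log k\}\big).\tag{1}$$

To our knowledge, (1) is still the best guarantee in this model. It loses its advantage over prediction-free algorithms once $\epsilon/\mathrm{OPT}$ reaches $(\log k)/\ell$. We show that far less accurate predictions remain useful, and we determine how useful.

### 1.1 Prediction model and error

We use the model and error measure of [4]. There is a finite universe $\mathcal U$ of more than $k$ pages. Pages of equal weight form a *weight class*, and there are $\ell$ classes. At time $t=1,\dots,T$ the algorithm sees a request $\sigma_t$ and a prediction $\tau_t$ of the time $a_t$ of the next request to $\sigma_t$. If there is no such request, $a_t=T+1$.

A pair $(s,t)$ is an *inversion* if $\sigma_s$ and $\sigma_t$ have the same weight, $a_s<a_t$, and $\tau_s\ge\tau_t$. A time $s$ is a *surprise* if some pair $(s,t)$ is an inversion. The error is

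$$\epsilon:=\sum_{s\text{ a surprise}}w_{\sigma_s}.$$

We have $\epsilon\le2\sum_t w_{\sigma_t}|\tau_t-a_t|$ [4, 18], so our upper bounds also apply to the weighted absolute error.

The adversary is oblivious. As in [4], competitive guarantees allow an additive constant that depends on $k$, the universe and the weights, but not on the requests or predictions. For $x\ge0$, put

$$N(x):=\max\big\{3,\ \min\{k,\ \ell(1+x)\}\big\}.$$

### 1.2 Our results

For perfect predictions, we sharpen the known $\Theta(\log\ell)$ bound to within an additive constant.

**Theorem 1.1.** *For $3\le\ell\le k$, the optimal randomized competitive ratio of weighted paging with at most $\ell$ weight classes and perfect predictions is $\ln\ell+\ln\ln\ell\pm O(1)$.*

**Prediction errors and robustness.** Theorem 1.1 is the error-free case of the next two theorems, which are our main results.

**Theorem 1.2.** *There is a randomized algorithm for learning-augmented weighted paging with competitive ratio*

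$$\ln N+\ln\ln N+5,\qquad\text{where }N=N(\epsilon/\mathrm{OPT}).$$

*The algorithm knows neither $\epsilon$ nor $\mathrm{OPT}$.*

For $\ell,k\ge2$ this is $O(\log\min\{k,\ell+\epsilon/\mathrm{OPT}\})$, an exponential improvement on the error term in (1). The ratio stays $O(\log\ell)$ as long as $\epsilon/\mathrm{OPT}$ is polynomial in $\ell$. It is $o(\log k)$ whenever $\ell$ and $\epsilon/\mathrm{OPT}$ are at most $k^{o(1)}$.

**Theorem 1.3.** *Let $\ell\ge2$, $x\ge0$ and $N=N(x)$. On inputs with at most $\ell$ weight classes and $\epsilon\le x\cdot\mathrm{OPT}$, every randomized algorithm has competitive ratio at least*

$$\ln N+\min\{\ln\ln N,\ \ell/6\}-O(1).$$

*The hidden constant is absolute. For $x=0$ the bound holds with exact predictions.*

The two bounds differ by $O(1)$ when $\ell\ge6\ln\ln N$. For smaller $\ell\ge 2$ a gap of at most $\ln\ln N+O(1)$ remains, which we leave open.

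Bansal et al. [4] also asked for a simpler randomized algorithm. Ours needs no fractional solution or rounding, and its analysis is short. It does, however, solve minimum-cost flow problems over the past requests.

**Implications for interleaved caching.** The algorithm works for any partition of the pages into groups of equal weight, and it compares predictions only within a group. Suppose that $\ell\ge3$ known sequences on disjoint sets of pages are interleaved adversarially, and that each sequence has its own page weight. The analysis then gives ratio $\ln\ell+\ln\ln\ell+5$. Previous work obtained $O(\log\ell)$ [4, 16].

### 1.3 Overview of techniques

The algorithm has a deterministic part, which reads the predictions, and a randomized part, which does not.

**Locks.** A requested page is *locked* and cannot be evicted until it is *released*. Let $V$ be the optimal cost of serving the requests so far while respecting the locks. We use $V$ as a clock. Each time it advances by $w/\rho$, where $\rho$ is a parameter, the class of weight $w$ releases its locked page with the latest prediction. The total released weight is therefore at most $\rho\ell V$.

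Rates inversely proportional to weight, combined with Belady's rule inside each class, come from the deterministic algorithm of [4], which builds on [22]. Here the rule only grants permission to evict, and it is driven by $V$.

Our main structural result is that the locks are almost free:

$$V\le \mathrm{OPT}+(\mathrm{OPT}+\epsilon)/\rho+\text{constant}.$$

Suppose the offline optimum wants to evict a locked page. Each release in that class either provides an equally good page or exposes a surprise. This bounds the clock time spent waiting. Quasiconvexity of work functions, due to Koutsoupias and Papadimitriou [15], then shows that waiting costs no more than the clock time it takes.

**Perturbations.** We give each page a truncated exponential penalty and keep the cache that minimizes the work function plus the penalties. Exponential perturbations are familiar from follow-the-perturbed-leader [12]. For unweighted paging, random choice among work function minimizers appears in [1], and random priorities are used for this purpose in [7]. We show that if the released weight is $S$, the expected cost is at most $\Lambda V+e^{-\Lambda}S$ plus a constant, for a parameter $\Lambda$. Taking $\Lambda=\ln(\rho\ell)$, we can divide the error by $\rho$ at the price of only $\ln\rho$ in the ratio.

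**Lower bound.** We recurse over widely separated weights, following Karloff, Rabani and Ravid [14]. Antoniadis et al. [2] adapted such a recursion to exact predictions. Each of our levels combines a rent-or-buy distribution, as in [13], with the harmonic adversary of [10], which Rohatgi [18] used with erroneous predictions. The sharp bound comes from placing the errors only in the rare blocks where the offline solution buys, and from letting the class sizes grow with the level.

### 1.4 Other related work

For unweighted paging, the dependence on the prediction error was improved in [9, 18, 21]. Skachkov et al. [19] recently determined it up to constant factors for the absolute error. These results do not cover weights.

For weighted paging, constant ratios are possible under stronger assumptions. Jiang, Panigrahi and Sun [11] use predictions of entire stretches of the request sequence. Chawla and Christou [8] use next-arrival predictions when requests are drawn independently from a known distribution.

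## 2 Locks, work functions and exchanges

A *configuration* is a set of $k$ pages. We may assume that the initial cache is a configuration $C_0$. Write $w(X)=\sum_{p\in X}w_p$, and write $X+p-q$ for $(X\cup\{p\})\setminus\{q\}$. Moving from $X$ to $Y$ has eviction cost $d(X,Y):=w(X\setminus Y)$, which satisfies the triangle inequality. The total eviction and fetching costs of a schedule differ by at most $w(\mathcal U)$.

We use the standard fact that any schedule, online or offline, can be made *lazy* without increasing either cost. A lazy schedule moves only on a miss, and then swaps in just the requested page.

### 2.1 Work functions with locks

Let $L_0=\emptyset,L_1,L_2,\dots$ be sets of at most $k$ locked pages. Define

$$W_0(X):=d(C_0,X),\qquad W_t(X):=\min_{Y\supseteq L_t}\big(W_{t-1}(Y)+d(Y,X)\big),\qquad V_t:=\min_XW_t(X).$$

Thus $W_t(X)$ is the least eviction cost of a schedule that holds $L_s$ at each time $s\le t$ and then moves to $X$. The definition gives three properties.

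- **(W1)** $W_t(Y)\le W_t(X)+d(X,Y)$.
- **(W2)** $V_t=\min_{Y\supseteq L_t}W_{t-1}(Y)$, and $W_t(Y)\le W_{t-1}(Y)$ for all $Y\supseteq L_t$.
- **(W3)** $W_t(X)\ge V_t+w(L_t\setminus X)$. In particular, every minimizer of $W_t$ contains $L_t$.

### 2.2 Exchange properties

The next lemma is the quasiconvexity property of [15], in the form we need. Appendix A proves it for work functions with locks.

**Lemma 2.1 (Quasiconvexity).** *For all configurations $X,Y$ and every $p\in Y\setminus X$, there is $q\in X\setminus Y$ with*

$$W_t(X+p-q)+W_t(Y+q-p)\le W_t(X)+W_t(Y).$$

We use it only through the following consequence.

**Lemma 2.2 (Cheap insertion).** *Let $f(X)=W_t(X)+\sum_{v\in X}z_v$ for arbitrary reals $z_v$. Let $K$ be a set of at most $k$ pages, let $X$ be a configuration, and let $p\in K\setminus X$. Then some $q\in X\setminus K$ satisfies*

$$f(X+p-q)-f(X)\le\min_{Y\supseteq K}f(Y)-\min_Y f(Y).$$

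*Proof.* Let $Y$ minimize $f$ subject to $Y\supseteq K$, and take $q$ from Lemma 2.1. Since $q\notin Y$, we have $q\notin K$. The linear terms cancel, so $f(X+p-q)-f(X)\le f(Y)-f(Y+q-p)\le f(Y)-\min f$. ∎

Let $G_t(A)$ be the least eviction cost of serving $\sigma_{t+1},\dots,\sigma_T$ from configuration $A$, ignoring locks. The usual exchange argument for Belady's rule gives the next lemma, also proved in Appendix A.

**Lemma 2.3 (Belady exchange).** *Let $q\in A$ and $p\notin A$ have equal weight. If the next request to $p$ after time $t$ is no later than the next request to $q$, then $G_t(A+p-q)\le G_t(A)$.*

## 3 Algorithm

### 3.1 Overview

The basic algorithm takes a number $\rho\ge2$ and a partition of $\mathcal U$ into *groups*, each consisting of pages of equal weight. Let $g$ be the minimum of $k$ and the number of groups, and let $\Lambda:=\ln(\rho g)$. To exploit the predictions we take the weight classes as groups. To ignore them we take singletons. Section 4.3 combines several choices of these parameters.

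### 3.2 Detailed description

Initially no page is locked, and each group has a timer set to $0$. For every page $p$, draw an independent exponential random variable $E_p$ of mean $1$. Define

$$z_p:=w_p\min\{1,E_p/\Lambda\},\qquad F_t(X):=W_t(X)+\sum_{p\in X}z_p .$$

The prediction of a page is the one given at its latest request. The algorithm's cache after time $t$ is $C_t$.

> **Algorithm 1: serving request $\sigma_t$.**
>
> 1. Compute $\Delta_t:=\min_{X\ni\sigma_t}W_{t-1}(X)-V_{t-1}$.
> 2. Run a clock for $\Delta_t$ units. A group's timer advances with the clock as long as the group has a locked page. Whenever the timer of a group with page weight $w$ reaches $w/\rho$, reset it to $0$ and release the group's locked page with the largest prediction.
> 3. Lock $\sigma_t$. Let $L_t$ be the set of locked pages.
> 4. If $\sigma_t\notin C_{t-1}$, fetch it and evict a page $q\in C_{t-1}\setminus L_t$ that minimizes $F_{t-1}(C_{t-1}+\sigma_t-q)$.

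Ties are broken by a fixed rule. Steps 1–3 use no randomness, so $L_t$ and $W_t$ depend only on the input. If $\sigma_t$ is already locked, then $\Delta_t=0$ by (W3), and nothing is released. Each value of $W_t$ is a minimum-cost flow value (Appendix A) and can be computed in time polynomial in $t$ and $|\mathcal U|$.

The next two lemmas show that the algorithm is well defined.

**Lemma 3.1 (The clock shows $V_t$).** *For every $t\ge1$, we have $|L_t|\le k$ and $V_t=V_{t-1}+\Delta_t$.*

*Proof.* We use induction on $t$. Since $\sigma_t\in L_t$, by (W2) it suffices to find a configuration $Y\supseteq L_t$ with $W_{t-1}(Y)\le V_{t-1}+\Delta_t$.

Let $X$ minimize $W_{t-1}$, so that $X\supseteq L_{t-1}$. If $\sigma_t\in X$, take $Y=X$. Otherwise, Lemma 2.2 with $K=\{\sigma_t\}$ gives $q\in X$ with

$$W_{t-1}(X+\sigma_t-q)\le V_{t-1}+\Delta_t.$$

If $q\notin L_{t-1}$, take $Y=X+\sigma_t-q$. If $q\in L_{t-1}$, then (W3) gives $\Delta_t\ge w_q$, so the group of $q$ releases some page $q'\in L_{t-1}$ in step 2. Then $Y=X+\sigma_t-q'$ contains $L_t$, and by (W1) its value is at most $V_{t-1}+w_q\le V_{t-1}+\Delta_t$. ∎

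Let $\Phi_t:=\min_XF_t(X)$.

**Lemma 3.2 (The cache minimizes $F_t$).** *Step 4 can always be executed, $C_t\supseteq L_t$, and $F_t(C_t)=\Phi_t$. For $t\ge1$, we have $\Phi_t=\min_{Y\supseteq L_t}F_{t-1}(Y)$.*

*Proof.* Since $0\le z_p\le w_p$, all configurations $X,Y$ satisfy

$$d(Y,X)+\sum_{p\in X}z_p\ge\sum_{p\in Y}z_p.$$

Hence $C_0$ minimizes $F_0$, and for $t\ge1$ we have $\Phi_t\ge\mu:=\min_{Y\supseteq L_t}F_{t-1}(Y)$.

Assume the lemma for $t-1$. On a hit, $C_t=C_{t-1}$ contains $L_t$ and $F_{t-1}(C_t)=\Phi_{t-1}\le\mu$. On a miss, apply Lemma 2.2 with $f=F_{t-1}$, $X=C_{t-1}$ and $K=L_t$. It shows that step 4 has a candidate and produces $C_t\supseteq L_t$ with $F_{t-1}(C_t)\le\mu$. In both cases, (W2) gives $F_t(C_t)\le\mu\le\Phi_t$. ∎

## 4 Analysis

Let $\epsilon'$ be the sum of $w_{\sigma_s}$ over all times $s$ that have an inversion $(s,s')$ in which $\sigma_s$ and $\sigma_{s'}$ are distinct pages of one group. If the groups are the weight classes, then $\epsilon'\le\epsilon$. If they are singletons, then $\epsilon'=0$. Theorem 1.2 will follow from this bound.

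**Theorem 4.1.** *The expected cost of Algorithm 1 is at most*

$$\big(1+\ln(\rho g)\big)\Big(\mathrm{OPT}+\frac{\mathrm{OPT}+\epsilon'}{\rho}+3w(\mathcal U)\Big).$$

We first compare $V_T$ with $\mathrm{OPT}$, and then compare the algorithm with $V_T$.

### 4.1 Offline cost

**Lemma 4.2.** *Let $D:=G_0(C_0)$ be the optimal eviction cost. Then $V_T\le D+(D+\epsilon')/\rho$.*

*Proof.* We maintain two configurations $A$ and $Z$, both initially $C_0$. The first follows an offline optimum and ignores locks. The second follows $A$ as far as the locks allow. With $L$ denoting the current set of locked pages, the invariant is

$$L\subseteq Z\subseteq A\cup L.\tag{2}$$

Call the pages of $L\setminus A$ *waiting*. With $W$ denoting the current work function, we use the potential

$$\Psi:=W(Z)+w(L\setminus A).$$

Initially $\Psi=0$, and at the end $\Psi\ge V_T$.

Whenever a page $p\in Z$ leaves $A\cup L$, we *repair* $Z$ by replacing $p$ with a page of $A\setminus Z$. Such a page exists because $|A|=|Z|$ and $p\in Z\setminus A$. The repair restores (2) and, by (W1), increases $W(Z)$ by at most $w_p$.

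We process time $t$ in three stages.

**Stage 1: $A$ serves the request.** Let $A$ make the first move of an optimal lazy schedule for $\sigma_t,\dots,\sigma_T$ that starts from $A$. Suppose it evicts $p$. If $p$ is locked, it starts to wait. Otherwise it may cause a repair. Either way, $\Psi$ increases by at most $w_p$. The optimal remaining cost of $A$ decreases by exactly $w_p$.

**Stage 2: the clock runs.** Consider the release of a page $q$, and recall that $q\ne\sigma_t$. There are three cases.

(a) Page $q$ was waiting. It stops waiting and leaves $A\cup L$. The decrease in $w(L\setminus A)$ pays for the repair.

(b) We have $q\in A$, and some waiting page $p$ of the same group has its next request no later than that of $q$. Replace $A$ by $A+p-q$. By Lemma 2.3, $G_t(A)$ does not increase. Page $p$ stops waiting, which pays for the repair caused by $q$.

(c) Otherwise, leave $A$ and $Z$ unchanged. Since $q\in A$, invariant (2) persists.

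Thus $\Psi$ does not increase in this stage, no page starts to wait, and $\sigma_t$ remains in $A$.

Call a release in case (c) *bad* if its group has a waiting page $p$. Then $q$ is next requested strictly before $p$. But $p$ is locked, so the prediction of $q$ is at least that of $p$. The latest request to $q$ therefore contributes $w_q$ to $\epsilon'$. A page is released at most once between consecutive requests to it, so the bad releases have total weight at most $\epsilon'$.

**Stage 3: $\sigma_t$ is locked and $W_{t-1}$ becomes $W_t$.** The waiting pages do not change, since $\sigma_t\in A$. If $\sigma_t\in Z$, then $\Psi$ does not increase, by (W2).

Suppose that $\sigma_t\notin Z$. Lemma 2.2 with $K=L_t$, together with (W2) and Lemma 3.1, gives $q\in Z\setminus L_t$ with

$$W_{t-1}(Z+\sigma_t-q)\le W_{t-1}(Z)+\Delta_t.$$

Replace $Z$ by $Z+\sigma_t-q$. Then (2) holds, and by (W2) the potential increases by at most $\Delta_t$.

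Before this stage we had $Z\neq A$, so by (2) some page was waiting. That page was waiting throughout stage 2, that is, during all $\Delta_t$ units of clock time.

**Summing up.** Stage 2 never increases the optimal remaining cost of $A$. Hence the evictions in stage 1 have total weight at most $D$, and

$$V_T\le D+(\text{clock time during which some page waits}).$$

Fix a group with page weight $w$, and consider the clock time during which it has a waiting page. Its timer runs throughout this time. Cut this time into pieces at each release in the group, and whenever a page of the group stops waiting. Every piece has length at most $w/\rho$.

A piece ends with a bad release, with a page ceasing to wait, or with the end of the input while a page still waits. In the last two cases, charge the piece to the stage 1 eviction that made the page wait. Each eviction is charged at most once. Summing over the groups, the total waiting time is at most $(D+\epsilon')/\rho$. ∎

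### 4.2 Online cost

We use $\Phi_t$ to pay for the algorithm's misses.

**Lemma 4.3.** *The expected fetching cost of Algorithm 1 is at most $(1+\Lambda)(V_T+w(\mathcal U))$.*

*Proof.* Fix $t$, let $p=\sigma_t$, and define

$$\theta:=\min_{X\not\ni p}F_{t-1}(X)-\min_{X\ni p}\big(F_{t-1}(X)-z_p\big).$$

Since $W_{t-1}$ is deterministic, $\theta$ is independent of $z_p$. Lemma 3.2 has two consequences. First, a miss implies $z_p\ge\theta$, because $C_{t-1}$ minimizes $F_{t-1}$. Second, since $p\in L_t$,

$$\Phi_t-\Phi_{t-1}\ \ge\ \min_{X\ni p}F_{t-1}(X)-\Phi_{t-1}\ =\ (z_p-\theta)_+ .\tag{3}$$

For a fixed $y\in[0,w_p]$, we have $\Pr[z_p\ge y]=e^{-\Lambda y/w_p}$ and

$$\mathbb E\,(z_p-y)_+=\int_y^{w_p}e^{-\Lambda v/w_p}\,dv=\frac{w_p}{\Lambda}\big(e^{-\Lambda y/w_p}-e^{-\Lambda}\big).$$

Therefore

$$w_p\Pr[z_p\ge y]\le\Lambda\,\mathbb E\,(z_p-y)_++w_pe^{-\Lambda}.$$

This inequality also holds for $y<0$, by comparison with $y=0$, and for $y>w_p$, where its left side vanishes. Conditioning on $\theta$ and using (3), we obtain

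$$w_p\Pr[\text{miss at time }t]\le\Lambda\,\mathbb E[\Phi_t-\Phi_{t-1}]+w_pe^{-\Lambda}.\tag{4}$$

If $p\in L_{t-1}$, there is no miss and $\Phi_t\ge\Phi_{t-1}$, so the last term of (4) can be dropped. Any other request is either the first request to its page, or the first since a release of that page.

At most $g$ timers run at once, and releasing a page of weight $w$ takes $w/\rho$ units of timer time. The clock runs for $V_T$ units, so the released weight is at most $\rho gV_T=e^\Lambda V_T$. Summing (4) therefore bounds the expected cost by

$$\Lambda\,\mathbb E[\Phi_T-\Phi_0]+V_T+w(\mathcal U).$$

Finally, $\Phi_0\ge0$ and $\Phi_T\le V_T+w(\mathcal U)$. ∎

### 4.3 Putting it all together

Theorem 4.1 follows from Lemmas 4.2 and 4.3, since $D\le\mathrm{OPT}+w(\mathcal U)$.

To remove the parameters we use a theorem of Blum and Burch [6], as do [2, 4, 21]. Given $n$ online algorithms for a metrical task system, and $0<\zeta<1/4$, it provides a randomized online algorithm whose expected cost is at most $1+\zeta$ times the least of their costs, plus $O(\mathrm{diam}\cdot\log(n)/\zeta)$.

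Here the states are configurations and the distance is $w(X\triangle Y)/2$. This changes total costs only by an additive constant. To combine randomized algorithms, we condition on their random choices and use $\mathbb E\min\le\min\mathbb E$.

*Proof of Theorem 1.2.* Let $\bar k=\max\{k,3\}$. Run Algorithm 1 for every power of two $\rho\in[2,2\bar k\ln\bar k]$, once with the weight classes as groups and once with singletons. Combine these copies with $\zeta=1/(10\ln\bar k)$.

Let $x=\epsilon/\mathrm{OPT}$, taking $x=\infty$ if $\mathrm{OPT}=0$. Let $y=\ln N>1$.

- If $\ell(1+x)\le k$, consider the copy with weight classes and $(1+x)y\le\rho<2(1+x)y$.
- Otherwise, consider the copy with singletons and $y\le\rho<2y$.

In both cases $\rho g\le2Ny$ and $(\mathrm{OPT}+\epsilon')/\rho\le\mathrm{OPT}/y$. By Theorem 4.1, this copy has ratio at most

$$(y+\ln y+1+\ln2)(1+1/y)\ \le\ y+\ln y+3+2\ln2\ <\ y+\ln y+4.4,$$

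where we used $1+\ln y\le y$. The right side is at most $6\ln\bar k$, so combining adds at most $0.6$ to the ratio. ∎

## 5 Lower bound

We prove Theorem 1.3 by constructing a random input that is hard for every deterministic lazy algorithm, which suffices by Yao's principle. For now, the cache holds all pages but one, called the *hole*. Appendix B extends the construction to larger caches.

### 5.1 Blocks and predictions

We add one weight class at a time. Let $P_i$ be the union of the first $i$ classes. A *level-$i$ block* is a random sequence of fixed length over $P_i$. We track four numbers for each level.

- $\alpha>0$ is a lower bound on the expected cost of the block for an online algorithm whose hole starts and stays in $P_i$. It holds whatever happened before the block.
- $\beta$ is the expected cost of an offline strategy whose hole starts and ends at a fixed page $o'$.
- $\gamma$ is the expected total weight of the *early requests*, defined below.
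- $\Gamma$ is an upper bound on the total weight of all requests in a block.

Class 1 consists of two pages $o,o'$ of weight $1$. A level-1 block is the sequence $o',o$, with $\alpha=1$, $\beta=\Gamma=2$ and $\gamma=0$.

Suppose level $i-1$ has parameters $\alpha,\beta,\gamma,\Gamma$. Class $i$ consists of $m$ pages of an integer weight $w>\Gamma$. For a parameter $\theta\ge0$, set

$$q:=\frac{w-\Gamma}{w-\Gamma+\alpha},\qquad n:=1+\lfloor\theta w/\alpha\rfloor .$$

Draw $J\in\{1,\dots,n\}$ with $\Pr[J\ge j]=q^{j-1}$. The block is *long* if $J=n$, which has probability $\pi:=q^{n-1}$, and *short* otherwise. It has four parts.

1. **Sub-blocks.** There are $J$ independent level-$(i-1)$ blocks.
2. **Rounds**, in long blocks only. Order class $i$ uniformly at random as $p_1,\dots,p_m$. Round $j=1,\dots,m$ makes $w$ sweeps, each requesting $P_{i-1}$ in a fixed order and then $p_1,\dots,p_{j-1}$. If $j<m$, the round ends with one *early request* to $p_j$.
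3. **Padding.** Page $o$ is requested until the block reaches a fixed length.
4. **Final pass.** The pages of class $i$ are requested once each, in a fixed order.

The whole input is a fixed number of independent top-level blocks, followed by at least one sweep of all pages in a fixed order. The initial hole is $o'$.

Predictions are exact, with one exception. If the next request to a page is early, the prediction is that page's position in the final pass of the block whose rounds contain the early request.

At the start of each sub-block, we *announce* to the algorithm whether it is the last sub-block of its parent.

**Lemma 5.1.** *The error $\epsilon$ is at most the total weight of the early requests. Every prediction issued within a block is determined by the requests and announcements so far.*

*Proof.* We always have $\tau_t\ge a_t$. An inversion $(s,t)$ thus satisfies $\tau_s\ge\tau_t\ge a_t>a_s$, so the request at time $a_s$ is early. This proves the first claim.

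For the second, let the current request be to a page $p$ of class $i$. Every block containing this request ends at a known time. The announcements determine whether it is followed by another block of the same level, by its parent's rounds, or by its parent's padding and final pass. What follows a top-level block is fixed.

Following these continuations, we reach either the next request to $p$, at a known position, or the start of a new block of level at least $i$. Such a block begins with a level-$i$ block. The prediction is then the fixed position of $p$ in that level-$i$ block's final pass, or in the block itself if $i=1$. ∎

From now on we may therefore let the algorithm see only requests and announcements.

### 5.2 The cost of one level

Primes denote the parameters of the new level. Let $h:=H_m$.

**Lemma 5.2.** *We may take*

$$\begin{aligned}\alpha'&=w-\Gamma+\pi(h-1)w,\\ \beta'&=\beta\,\mathbb E[J\mathbf 1_{J<n}]+\pi(w+1),\\ \gamma'&=\gamma\,\mathbb E[J]+\pi(m-1)w.\end{aligned}$$

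*Proof.* The formula for $\gamma'$ counts the early requests. In a short block, the offline strategy serves the sub-blocks recursively and pays nothing else. In a long block, it moves the hole from $o'$ to $p_m$ at the start, and back during the final pass, at cost $w+1$. This gives $\beta'$.

Now consider an online algorithm whose hole stays in $P_i$, and look at the end of the sweeps of round $j$. If the hole is on a swept page, it was on swept pages throughout these sweeps, by laziness. Each sweep then caused a miss, for a total cost of at least $w$.

Otherwise the hole is $p_j$ with conditional probability $1/(m-j+1)$. In that event the early request costs $w$, or the final pass does if $j=m$. So parts 2–4 of a long block cost at least $hw$ in expectation, from any starting hole.

Define the *adjusted cost* by subtracting $(h-1)w$ if the block is long. If the hole is in class $i$ at some point of part 1, the expected remaining adjusted cost is at least $w$. For long blocks we just proved this. In short blocks the final pass costs $w$.

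We claim that, given $J\ge j$, the expected remaining adjusted cost just before sub-block $j$ is announced is at least $w-\Gamma$. The case $j=1$ gives $\alpha'$. We use downward induction. For $j=n$ the block is long, so the claim holds.

Let $j<n$. We may assume that the hole is in $P_{i-1}$. With probability $1-q$ we have $J=j$, and the remaining adjusted cost is nonnegative. Now condition on $J>j$. Let $c$ be the cost in sub-block $j$, and let $\mathcal E$ be the event that the hole moves to class $i$ during it.

An algorithm that instead stays in $P_{i-1}$ pays at most $\Gamma$ more, and only on $\mathcal E$. Hence $\mathbb E[c]+\Gamma\Pr[\mathcal E]\ge\alpha$. After the sub-block, the expected adjusted cost is at least $w$ on $\mathcal E$ and at least $w-\Gamma$ otherwise. In total we obtain at least $q(\alpha+w-\Gamma)=w-\Gamma$. ∎

Write $r:=\alpha/\beta$ and $\xi:=\gamma/\beta$.

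**Lemma 5.3.** *Fix a level, an integer $m\ge1$ and $\delta>0$. The following hold for all sufficiently large $w$.*

*(a) If $\theta=0$, then $r'\ge h-\frac12$ and $\xi'\le m-1+\delta$.*

*(b) If $\theta=r+1-h>0$ and $u=e^\theta$, then*

$$\frac r{u+r}\le r'-r\le1,\qquad \xi'\le\xi+(m-1)(r'-r)+\delta.$$

*Proof.* Fix $\theta$ and let $u=e^\theta$. We have $\mathbb E[J]=(1-q^n)/(1-q)$ and $\mathbb E[J\mathbf 1_{J<n}]=\mathbb E[J]-n\pi$. As $w\to\infty$,

$$\pi\to\frac1u,\qquad\frac\alpha w\,\mathbb E[J]\to1-\frac1u,\qquad\frac\alpha w\,\mathbb E[J\mathbf 1_{J<n}]\to1-\frac{1+\theta}u .$$

Substituting into Lemma 5.2 gives

$$r'\to\frac{r(u+h-1)}{u+r-1-\theta},\qquad\xi'\to\frac{\xi(u-1)+(m-1)r}{u+r-1-\theta}.$$

For $\theta=0$ the limits are $h$ and $m-1$, which proves (a).

In (b), the denominator equals $u+h-2$, so $r'-r\to r/(u+h-2)$. We have $r<u+h-2<u+r$, because $u>1+\theta$ and $h<r+1$. This gives the bounds on $r'-r$. The bound on $\xi'$ follows from $u-1\le u+h-2$. ∎

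### 5.3 Choosing the levels

*Proof of Theorem 1.3.* We may assume $N>3$. We may also assume $\ell\le k$: otherwise replace $\ell$ by $k$, which leaves $N=k$ unchanged and changes the claimed bound by $O(1)$. Thus $\ell\le N$. Set

$$M:=1+\lfloor(N/\ell-1)/6\rfloor,\qquad\delta:=1/\ell.$$

Then $M\ge N/(7\ell)$, $\ell M\le k$ and $6(M-1)\le x$.

Build level 2 by Lemma 5.3(a) with $m=M$, so that $r\ge H_M-\frac12$. Let $\ell_0$ be a sufficiently large absolute constant. If $\ell<\ell_0$, we stop here, since $r\ge\ln N-O(1)$ is already the required bound.

**Further levels.** For $\ell\ge\ell_0$, let

$$U:=\min\{\ell\ln N/600,\ e^{\ell/5}\},\qquad R:=\ln(MU).$$

Then $U\ge1$, $R\ge\frac12\ln N$, and

$$R\ge\ln N+\min\{\ln\ln N,\ \ell/6\}-O(1).$$

While $r<R$, let $j:=\lceil R-r\rceil$ and add a level by Lemma 5.3(b) with $m=\lceil M/j^2\rceil$. This is allowed because $H_m\le H_M<r+1$.

At such a step, $r<R-j+1$ and $H_m\ge\ln(M/j^2)$, so $u\le Uj^2e^{2-j}$. Also $R\le j+r\le3jr$, since $r\ge\frac12$. The step therefore increases $r$ by at least

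$$\frac1{1+u/r}\ge\frac1{1+3j^3e^{2-j}U/R}.$$

Hence each value of $j$ is used at most $2+3j^3e^{2-j}U/R$ times. Only values $j\le\ln U+2$ occur, and $\sum_{j\ge1}3j^3e^{2-j}<150$. The total number of classes is thus at most

$$2+2(\ln U+2)+\frac{150U}R\ \le\ 6+\frac{2\ell}5+\frac\ell2\ \le\ \ell .$$

In both cases the construction has at most $2+(\ell-1)M\le k+1$ pages.

**The error.** If $M=1$, there are no early requests, so $\xi=0$ and all predictions are exact. This covers $x=0$.

Let $M\ge2$. The steps with a given $j$ increase $r$ by at most $2$ in total, and they have $m-1\le(M-1)/j^2$. By Lemma 5.3, the top level satisfies

$$\xi\le(M-1)\Big(1+\sum_{j\ge1}\frac2{j^2}\Big)+\ell\delta\le6(M-1)\le x.$$

**The input.** Concatenate $\nu$ top-level blocks. Let $B$ be the cost of the offline strategy on them, and let $Q$ be the total weight of their early requests. Append sweeps of all pages: at least one, and otherwise as few as are needed to make $x\cdot\mathrm{OPT}\ge Q$. By Lemma 5.1, every resulting input has $\epsilon\le x\cdot\mathrm{OPT}$.

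Each sweep forces a miss and costs a bounded amount. So $\mathrm{OPT}$ is at most $\max\{B,Q/x\}$ plus a constant independent of $\nu$, where $Q/x:=0$ if $x=0$. Both $B$ and $Q$ are sums of $\nu$ bounded independent variables, with means $\nu\beta$ and $\nu\gamma\le x\nu\beta$. Hence $\mathbb E[\mathrm{OPT}]\le\nu\beta+o(\nu)$.

Every online algorithm pays at least $\nu\alpha$ in expectation. Letting $\nu\to\infty$ shows that its competitive ratio is at least $r=\alpha/\beta$. Appendix B brings the cache size up to exactly $k$. ∎

## References

1. D. Achlioptas, M. Chrobak and J. Noga. Competitive analysis of randomized paging algorithms. *Theoret. Comput. Sci.*, 2000.
2. A. Antoniadis, C. Coester, M. Eliáš, A. Polak and B. Simon. Online metric algorithms with untrusted predictions. *ICML*, 2020.
3. N. Bansal, N. Buchbinder and J. Naor. A primal-dual randomized algorithm for weighted paging. *J. ACM*, 2012.
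4. N. Bansal, C. Coester, R. Kumar, M. Purohit and E. Vee. Learning-augmented weighted paging. *SODA*, 2022. arXiv:2011.09076.
5. L. A. Belady. A study of replacement algorithms for a virtual-storage computer. *IBM Systems J.*, 1966.
6. A. Blum and C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 2000.
7. G. S. Brodal, G. Moruz and A. Negoescu. OnlineMin: A fast strongly competitive randomized paging algorithm. *Theory Comput. Syst.*, 2015.
8. S. Chawla and D. Christou. Stochastic weighted caching with per-request predictions. arXiv:2610.16045.
9. P. Chen, H. Zhao, X. Tang, Y. Wang and S. Deng. Towards optimal robustness in learning-augmented paging. arXiv:2606.01342.
10. A. Fiat, R. Karp, M. Luby, L. McGeoch, D. Sleator and N. Young. Competitive paging algorithms. *J. Algorithms*, 1991.
11. Z. Jiang, D. Panigrahi and K. Sun. Online algorithms for weighted paging with predictions. *ICALP*, 2020.
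12. A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 2005.
13. A. Karlin, M. Manasse, L. McGeoch and S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 1994.
14. H. Karloff, Y. Rabani and Y. Ravid. Lower bounds for randomized $k$-server and motion-planning algorithms. *SIAM J. Comput.*, 1994.
15. E. Koutsoupias and C. Papadimitriou. On the $k$-server conjecture. *J. ACM*, 1995.
16. R. Kumar, M. Purohit, Z. Svitkina and E. Vee. Interleaved caching with access graphs. *SODA*, 2020.
17. T. Lykouris and S. Vassilvitskii. Competitive caching with machine learned advice. *ICML*, 2018.
18. D. Rohatgi. Near-optimal bounds for online caching with machine learned advice. *SODA*, 2020.
19. D. Skachkov, D. Ponomaryov, Y. Dorn and A. Demin. Optimal consistency, robustness, and smoothness for learning-augmented caching. arXiv:2612.49603.
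20. D. Sleator and R. Tarjan. Amortized efficiency of list update and paging rules. *Commun. ACM*, 1985.
21. A. Wei. Better and simpler learning-augmented online caching. *APPROX*, 2020.
22. N. Young. The $k$-server dual and loose competitiveness for paging. *Algorithmica*, 1994.

## A Missing proofs from Section 2

*Proof of Lemma 2.1.* Build a network with a unit-capacity arc $(v,s)$ for every page $v$ and every layer $s=0,\dots,t+1$. In layer $0$, fix the flow to be $1$ on $C_0$ and $0$ elsewhere. For $1\le s\le t$, require flow $1$ on $(v,s)$ when $v\in L_s$.

For all pages $v,v'$, join the head of $(v,s)$ to the tail of $(v',s+1)$ by a unit-capacity arc. Its cost is $w_v$ if $v\ne v'$ and $0$ otherwise. Flow is conserved except at the tails of layer $0$ and the heads of layer $t+1$.

An integral flow selects a configuration in each layer, and it costs at least the eviction cost of that schedule. Conversely, every schedule that respects the locks is realized at exactly its eviction cost. So $W_t(X)$ is the least cost of an integral flow that selects $X$ in the last layer.

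Let $\varphi$ and $\psi$ be optimal integral flows for $X$ and $Y$. The difference $\psi-\varphi$ has excess $+1$ at the final heads of $Y\setminus X$, excess $-1$ at those of $X\setminus Y$, and excess $0$ elsewhere. Orient each arc on which the flows differ according to the sign of $\psi-\varphi$. Flow decomposition gives a simple directed path from the final head of some $q\in X\setminus Y$ to that of $p$.

Swap the values of $\varphi$ and $\psi$ along this path. Both flows remain feasible, and the sum of their costs is unchanged. They now end in $X+p-q$ and $Y+q-p$, which proves the inequality. ∎

*Proof of Lemma 2.3.* Let $A=A_t,A_{t+1},\dots,A_T$ be an optimal schedule. Let $s>t$ be the first time with $p\in A_s$ or $q\notin A_s$, and let $s=T+1$ if there is none. Replace $q$ by $p$ in $A_t,\dots,A_{s-1}$.

Page $p$ is not requested at times $t+1,\dots,s-1$, so neither is $q$. The new schedule is therefore feasible. Only the cost of the transition into $A_s$, if there is one, can change. It changes by $w_p\mathbf 1_{p\notin A_s}-w_q\mathbf 1_{q\notin A_s}$. This is at most $0$, since $w_p=w_q$ and $p\notin A_s$ implies $q\notin A_s$. ∎

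## B Enlarging the cache in the lower bound

Suppose the input of Section 5 has $k'+1$ pages, where $k'<k$. Add $k-k'$ new pages of weight $1$, all initially cached. Replace each request $\sigma_t$ by a *batch* of $2w_{\max}$ sweeps, each requesting $\sigma_t$ and then all new pages. Here $w_{\max}$ is the largest weight.

The last copy of $\sigma_t$ in its batch is predicted to return at the start of batch $\tau_t$. All other predictions are exact. No prediction is too early, and the wrong predictions correspond to those of the original input. So the error is still at most $Q$. During the blocks, the enlarged input can be generated online from the original one.

Any schedule for the original input serves the enlarged input at the same cost, by keeping the new pages cached.

Conversely, take a lazy algorithm for the enlarged input. Call batch $t$ *good* if it ends with the hole on an original page other than $\sigma_t$. In a batch that is not good, the hole stays on swept pages throughout, so the algorithm pays at least $2w_{\max}$.

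Serve the original input by copying the hole after each good batch, and by choosing any legal hole after any other batch. A move between the holes of two consecutive good batches costs no more than the algorithm pays in the later one, with the initial state counted as good. Every other move costs at most $w_{\max}$ and can be charged to an adjacent batch that is not good. Each such batch is charged at most twice.

The simulation therefore does not increase the cost. Hence $\mathrm{OPT}$ is unchanged, and the online lower bound carries over to cache size $k$. ∎
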